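\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Past}{\mathbf{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{How far can sparsity reduce semidefinite relaxations of nonlinear dynamical systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the sparsity graph of a polynomial dynamical system governs the size of its semidefinite relaxations. A relaxation is any semidefinite program whose feasible set does not depend on the objective and which has accuracy $\varepsilon$ for all separable Lipschitz objectives. The graph is fixed, $\varepsilon$ tends to zero, and we consider the worst system on that graph. For optimizing over the region of attraction, the maximum positively invariant set or the global attractor within the past of one state, the optimal size is $\varepsilon^{-\Theta(\omega)}$. Here $\omega$ is the dimension of the largest past, as in the decomposition of Schlosser and Korda. In particular, paths and cycles are as expensive as fully connected systems, up to a constant factor in the exponent. For finite-horizon optimal control with free initial state, and for every placement of the inputs, the optimal size is $\varepsilon^{-\Theta(\tau)}$. Here $\tau-1$ is the treewidth of the graph obtained by merging subsystems that share an input and turning each resulting set into a clique. The constants in the exponents are absolute. The lower bounds hold once $\omega$, respectively $\tau$, exceeds an absolute constant, and they use no complexity-theoretic assumption.
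\end{abstract}

\textbf{Keywords:} nonlinear control, sparsity, decomposition, sum-of-squares, extension complexity, treewidth

\section{Introduction}

Semidefinite programs (SDPs) provide convergent approximations for many objects in nonlinear dynamics. Among them are the region of attraction (ROA)~\cite{HK}, the maximum positively invariant (MPI) set~\cite{KHJ}, the global attractor (GA)~\cite{SKattr}, extreme values on attractors~\cite{Goluskin} and values of optimal control problems~\cite{LHPT}. The size of these programs grows like a power of the relaxation degree, and the exponent is proportional to the number of states. For static problems, sparsity replaces the number of variables in this exponent by the treewidth of the interaction graph~\cite{Lasserre,BM}. It is natural to ask which graph parameter plays this role for dynamical systems.

Building on~\cite{Chen}, Schlosser and Korda~\cite{SK} showed that the ROA, MPI set and GA decompose along the \emph{pasts} of the states in the sparsity graph. This reduces the dimension to the cardinality $\omega$ of the largest past. The reduction is large for branching networks. It is void for a path or a cycle, where $\omega$ is the full dimension although the treewidth is at most two. Their concluding section asks for a better treatment of such graphs, for extreme value computations, and for an extension to systems with control.

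Informally, our answer is the following: in the worst case a past behaves like a fully connected system, and so does a union of pasts tied together by shared inputs. We consider all SDPs whose feasible set is independent of the objective and which are $\varepsilon$-accurate for separable Lipschitz objectives. The graph is fixed and $\varepsilon\to0$. Our contributions are as follows.
(i) On every sparsity graph with $\omega$ above an absolute constant, and for each of the ROA, MPI set and GA, there is a polynomial system for which optimizing over that set requires size $\varepsilon^{-c\omega}$, with $c>0$ absolute (Theorem~\ref{thm:sets}).
(ii) To every sparsity graph and placement of inputs we associate a number $\tau$. Finite-horizon optimal control, with the initial state free in a box, has relaxations of size $O(\varepsilon^{-6\tau})$.
(iii) If $\tau\geq3$, some polynomial system with this pattern requires size $\varepsilon^{-\tau/120}$. Thus $\tau$ is the counterpart of treewidth for these problems (Theorem~\ref{thm:control}).

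Among existing works, \cite{Tacchi,LiChen} give low-dimensional approximations for chains without convergence guarantees, \cite{Wang} exploits term sparsity, and \cite{Chen} observes that gluing subsystems can lose exactness when they share an input. These results concern particular schemes. Lower bounds valid for all SDPs were introduced for combinatorial problems by Lee, Raghavendra and Steurer~\cite{LRS} and recently strengthened in~\cite{KL}. The necessity of treewidth in static problems is studied in~\cite{Marx,Aboulker,FMP}. Such bounds require an interaction graph of large treewidth. In our setting the objectives are separable and the sparsity graph may be a path, so the interactions must be produced by the flow. Producing them on an arbitrary graph, with scalar states and one autonomous polynomial vector field for all $\varepsilon$, is the main task of this text. The combinatorial step adapts the method of~\cite{LRS} and is proved in the Appendix. We are not aware of earlier lower bounds for general SDP relaxations in terms of the sparsity graph of a dynamical system.

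\section{Notation}

We write $[N]=\{1,\ldots,N\}$, $a_+=\max\{a,0\}$ and $\one=(1,\ldots,1)$. The unit vectors are $\mathbf e_v$, the maximum norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Expectations $\E$ over finite sets are uniform unless a distribution is indicated. A tree decomposition of an undirected graph $\Gamma$ is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique lies in a bag. By $\tau(\Gamma)$ we denote the least possible size of a largest bag, that is, the treewidth plus one. Unless called absolute, constants and the symbols $O(\cdot)$, $o(1)$ may depend on the graph and on the system. They are uniform in all other data.

\section{Subsystems and semidefinite relaxations}

Let $G$ be a directed graph with nodes $V=[n]$ and let $V_c\subset V$ be the set of controlled nodes. We say that a system
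\begin{equation}\label{eq:system}
\dot x_v=f_v(x,u_v),\qquad x_v\in\R,\quad v\in V,
\end{equation}
has \emph{pattern} $(G,V_c)$ if each $f_v$ depends only on $u_v$, on $x_v$, and on those $x_w$ for which $(w,v)$ is an edge. The inputs are measurable, with $u_v(t)\in[-1,1]$ for $v\in V_c$ and $u_v=0$ otherwise.

\paragraph*{Pasts and clusters}
As in~\cite{SK}, the past $\Past(v)$ consists of $v$ and all nodes with a directed path to $v$, and
\[
\omega:=\max_v|\Past(v)|.
\]
Any union of pasts is a subsystem: its states evolve independently of the other states. Choose one node from each strongly connected component that has no outgoing edge. We call these nodes \emph{observers} and denote their set by $L$. The maximal pasts are exactly the sets $\Past(r)$, $r\in L$, and $r$ is the only observer in $\Past(r)$.

\begin{definition}[Cluster graph]
Two maximal pasts are linked if they share a controlled node. A cluster is the union of the pasts in one class of the equivalence relation generated by linking. The cluster graph $\Gamma(G,V_c)$ joins two nodes of $V$ if they lie in a common cluster. We set $\tau:=\tau(\Gamma(G,V_c))$.
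\end{definition}

Each cluster is a subsystem with at most $\tau$ states, and each controlled node lies in exactly one cluster. In particular $\omega\le\tau\le n$.

\paragraph*{Relaxations}
A \emph{problem} is a nonempty set $\Omega$ together with a family $\mathcal J$ of bounded functions on $\Omega$ that are to be minimized. We use the standard model of extended formulations, compare~\cite{GPT,LRS}.

\begin{definition}[Relaxation]\label{def:relax}
An $\varepsilon$-relaxation of size $k$ consists of an affine section $\mathcal S$ of the cone of positive semidefinite $k\times k$ matrices, points $Y_p\in\mathcal S$ for $p\in\Omega$, and affine functions $\ell_J$ for $J\in\mathcal J$, such that for all $p$ and $J$
\[
|\ell_J(Y_p)-J(p)|\le\varepsilon
\qquad\text{and}\qquad
\inf_{\mathcal S}\ell_J\ge\inf_\Omega J-\varepsilon .
\]
The least such $k$ is denoted by $\size(\varepsilon)$.
\end{definition}

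\begin{remark}
In a moment-sum-of-squares relaxation, $Y_p$ is the block diagonal matrix of the moment and localizing matrices of a single trajectory, and $\ell_J$ integrates a polynomial approximation of the objective. The size is the sum of the block sizes, and linear programs (LPs) are the diagonal case. The definition allows arbitrary cliques, bases, auxiliary variables and changes of coordinates. These may depend on the system and on $\varepsilon$, and they need not be computable. They may not depend on the objective.
\end{remark}

\subsection{A criterion for lower bounds}\label{sec:criterion}

Let $\Gamma=(W,E)$ be a connected graph with $\tau(\Gamma)\ge3$ and a distinguished vertex. We use Tseitin's parity constraints on $\Gamma$. A \emph{label} of a vertex assigns a bit to each incident edge. The sum of these bits must be odd at the distinguished vertex and even elsewhere. Given labels $\alpha=(\alpha_v)_{v\in W}$, let $\viol(\alpha)$ be the number of edges on which the labels of the two endpoints disagree. Summing all bits modulo two shows
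\begin{equation}\label{eq:parity}
\viol(\alpha)\ge1\quad\text{for all }\alpha .
\end{equation}
A \emph{table} $z$ lists $N$ labels $z(v,1),\ldots,z(v,N)$ for each vertex $v$. A \emph{selection} $s\in[N]^W$ picks from it the labels $z_s:=(z(v,s_v))_{v\in W}$.

\begin{proposition}\label{prop:criterion}
Let $(\Omega,\mathcal J)$ be a problem and $\kappa>0$. Suppose that for all large $N$ there are points $p_s\in\Omega$, indexed by the selections, and functions $J_z$ with $N^{-\kappa}J_z\in\mathcal J$, indexed by the tables, such that
\begin{equation}\label{eq:criterion}
\inf_\Omega J_z\ge1-o(1),\qquad J_z(p_s)=\viol(z_s)+o(1)
\end{equation}
as $N\to\infty$, uniformly in $s$ and $z$. Then for every $c<\tau(\Gamma)/(3\kappa)$ we have $\size(\varepsilon)\ge\varepsilon^{-c}$ for all sufficiently small $\varepsilon$.
\end{proposition}

The proof is given in the Appendix. To apply the criterion we encode selections by integers, using a Sidon set in the style of~\cite{ET}. Number the pairs $(v,i)\in W\times[N]$ by $j=1,\ldots,M$, where $M=|W|N$, and put
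\begin{equation}\label{eq:code}
a(v,i):=j+3Mj^2,\qquad a(v,0):=0 .
\end{equation}
For large $N$ all codes are at most $N^4/2$. A sum of two codes determines $j+j'$ and $j^2+j'^2$. Hence, for given $v\ne w$, the sum $a(v,i)+a(w,i')$ determines $i$ and $i'$. For $Z\subset\mathbb Z$ we define
\[
\psi_Z(b):=\min\{1,\,10\,\dist(b,Z)\},\qquad\psi_\emptyset:=1 .
\]
This function is $10$-Lipschitz, vanishes on $Z$, and equals $1$ at all other integers.

For $v\in W$ let $Z_v:=\{a(v,i):i\in[N]\}$. For $e=\{v,w\}\in E$ let $Z_e$ consist of the sums $a(v,i)+a(w,i')$, $i,i'\in[N]$, for which $z(v,i)$ and $z(w,i')$ agree on $e$. For $b\in\R^{W\cup E}$ set
\begin{equation}\label{eq:gadget}
\Psi_z(b):=\sum_{i\in W\cup E}\psi_{Z_i}(b_i),\qquad
\Lambda(b):=4\sum_{e=\{v,w\}\in E}(b_e-b_v-b_w)^2 .
\end{equation}
Finally, let $b(s)$ have the entries $b_v=a(v,s_v)$ and $b_{\{v,w\}}=b_v+b_w$.

\begin{lemma}\label{lem:gadget}
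We have $\Lambda+\Psi_z\ge1$ on $\R^{W\cup E}$. Moreover, $\Lambda(b(s))=0$ and $\Psi_z(b(s))=\viol(z_s)$.
\end{lemma}

\begin{proof}
The two identities follow from the uniqueness of sums. Suppose that $\Lambda(b)+\Psi_z(b)<1$. Then each $b_v$ is within $1/10$ of some $a(v,s_v)$. Each $b_e$ is within $1/10$ of an element of $Z_e$ and within $1/2$ of $b_v+b_w$. That element differs from the integer $a(v,s_v)+a(w,s_w)$ by less than one, so the two coincide. Thus $\viol(z_s)=0$, which contradicts~\eqref{eq:parity}.
\end{proof}

We also use that bounded-degree expanders have treewidth linear in their number of vertices~\cite{GM}. Hence there is an absolute constant $c_0>0$ such that, for every sufficiently large $m$, some connected graph satisfies
\begin{equation}\label{eq:expander}
|W|+|E|\le m,\qquad\tau(\Gamma)\ge\max\{3,c_0m\}.
\end{equation}

\section{Interactions generated by a sparse flow}

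In this section we show that an observer can evaluate arbitrary linear and quadratic forms in the states of its past, although it sees only its immediate predecessors. Let $G$ be weakly connected with at least two nodes. Put $U:=V\setminus L$ and $U_r:=\Past(r)\setminus\{r\}$ for $r\in L$. Then $\emptyset\ne U_r\subset U$. The signal received by $r$ is
\[
w_r(x):=\sum_{v\in U:\ (v,r)\text{ is an edge}}x_v,\qquad x\in\R^U .
\]
We call $A\in\R^{U\times U}$ \emph{admissible} if $A_{vv'}=0$ whenever $v\ne v'$ and $(v',v)$ is not an edge. For such $A$ define $\zeta_r(t)$ by $w_r(e^{At}\xi)=\zeta_r(t)\cdot\xi$. This vector is supported on $U_r$, and we regard it as an element of $\R^{U_r}$.

\begin{lemma}\label{lem:A}
There is an admissible $A$ with nonnegative off-diagonal entries and row sums at most $-1$ such that, for every $r\in L$, the products $\zeta_{r,v}\zeta_{r,v'}$ with $v\le v'$ in $U_r$ are linearly independent functions of $t$.
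\end{lemma}

\begin{proof}
Fix $r$. We first find an admissible matrix for which the products belonging to this $r$ are independent. Take a shortest path tree of $\Past(r)$ directed towards $r$. Put $1$ on its edges inside $U_r$, put $A_{vv}=-2^v$ for all $v\in U$, and put $0$ elsewhere. The tree path starting at $v\in U_r$ meets exactly one immediate predecessor of $r$. Therefore $\zeta_{r,v}$ is the convolution of the functions $e^{-2^{v'}t}$ over the nodes $v'\neq r$ of this path. It is a linear combination of these functions in which $e^{-2^vt}$ has a nonzero coefficient. By triangularity, the $\zeta_{r,v}$ form a basis of the span of the functions $e^{-2^vt}$, $v\in U_r$. The numbers $2^v+2^{v'}$ with $v\le v'$ are distinct, so the products are independent.

Independence of finitely many analytic functions is witnessed by a nonzero minor of their Taylor coefficients at $t=0$. In our case this minor is a polynomial $\pi_r$ in the entries of $A$. Hence $\prod_r\pi_r$ is a nonzero polynomial on the space of admissible matrices. The matrices satisfying the sign and row sum conditions have nonempty interior in this space, and we choose one at which the product does not vanish.
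\end{proof}

We fix this matrix. It satisfies $e^{At}\ge0$ entrywise and $\|e^{At}\|\le e^{-t}$. The entries of $\zeta_r$ are linearly independent, because their products are. By analyticity both independence statements hold on every interval. We use the reference solution and signals
\[
x^*(t):=e^{At}\one,\qquad w_r^*(t):=w_r(x^*(t)).
\]
All entries of $\dot x^*=e^{At}A\one$ are negative, so $w_r^*$ decreases strictly to zero.

\begin{lemma}\label{lem:program}
Let $r\in L$ and let $q$ range over the real univariate polynomials.
\begin{enumerate}
\item For $0=t_0<\cdots<t_m=1$, the vectors
\[
\int_{t_{k-1}}^{t_k}q'(w_r^*(t))\,\zeta_r(t)\,dt\in\R^{U_r},\qquad k=1,\ldots,m,
\]
can be prescribed arbitrarily and simultaneously. We call them the gains of $r$.
\item For $T\in(0,\infty]$, every symmetric $U_r\times U_r$ matrix is of the form
\[
\int_0^Te^{-t}q''(w_r^*(t))\,\zeta_r(t)\zeta_r(t)^\top dt .
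\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $w_r^*$ is continuous and injective on the compact space $[0,\infty]$. Hence the polynomials in $w_r^*$ are dense in the continuous functions on this space. Both maps are linear in $q$, so it suffices to show that only the zero functional annihilates their ranges.

If $(c_1,\ldots,c_m)$ annihilates the first range, then the function equal to $c_k\cdot\zeta_r(t)$ on $(t_{k-1},t_k)$ is orthogonal to all polynomials in $w_r^*$. It vanishes, and so all $c_k$ are zero. If a symmetric matrix $B$ annihilates the second range, the same argument with the weight $e^{-t}$ gives $\zeta_r^\top B\zeta_r=0$ on $(0,T)$. Then $B=0$ by Lemma~\ref{lem:A}.
\end{proof}

\begin{remark}
Distinct sums of eigenvalues play a similar role in ensemble observability~\cite{Zeng}. Prescribing jets through a single scalar nonlinearity is in the spirit of the realization results for parabolic equations in~\cite{Polacik}.
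\end{remark}

\section{The region of attraction, maximum positively invariant set, and global attractor}

In this section $V_c=\emptyset$, and the constraint set $X$ is a compact box. The ROA consists of the points whose solution stays in $X$ on $[0,T]$ and ends in a given target set. The MPI set $M_+$ consists of the points whose solution stays in $X$ for all $t\ge0$. The GA is the smallest compact set attracting $M_+$ uniformly. If $X$ is positively invariant under the flow $\varphi_t$, the GA equals $\bigcap_{t\ge0}\varphi_t(X)$.

For a nonempty bounded set $S\subset\R^n$ and $I\subset V$, the \emph{extreme value problem} $(S,I)$ is given by
\begin{equation}\label{eq:extreme}
\Omega=S,\qquad\mathcal J=\Big\{x\mapsto\sum_{v\in I}g_v(x_v):\ g_v:\R\to\R\text{ is $1$-Lipschitz}\Big\}.
\end{equation}

\begin{theorem}\label{thm:sets}
There are absolute constants $c>0$ and $\omega_0$ such that the following holds for every directed graph $G$ with $\omega\ge\omega_0$.
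\begin{enumerate}
\item For every nonempty bounded $S$ and every past $I$, the problem $(S,I)$ has $\size(\varepsilon)=O(\varepsilon^{-\omega})$.
\item Let $I$ be a largest past. For each of the ROA, the MPI set and the GA there are a polynomial system with pattern $(G,\emptyset)$ and a box $X$ such that, for this set $S$, the problem $(S,I)$ has
\[
\size(\varepsilon)\ge\varepsilon^{-c\omega}\quad\text{for all sufficiently small }\varepsilon .
\]
For the ROA, the horizon is $T=1$ and the target is a box.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, choose an $\varepsilon$-net of the projection of $S$ to $\R^I$ in the $\ell^1$-norm. Let $\mathcal S$ be the simplex of probability vectors on this net, and let $\ell_J$ be the expected value of $J$.

For the second statement write $I=\Past(r)$. We give the states outside $I$ the dynamics $\dot x_v=0$ on $[-1,1]$. They only contribute a Cartesian factor to $S$, so we may assume $V=I$ and $L=\{r\}$. We drop the index $r$ and denote the state of the observer by $y$. Choose $\Gamma$ as in~\eqref{eq:expander} with $m=\omega-1$, and identify $W\cup E$ with a subset of $U$. Then $\Lambda$ and $\Psi_z$ from~\eqref{eq:gadget} are functions on $\R^U$.

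\emph{Step 1: The system.} With $x^3$ denoting the entrywise cube, consider
\begin{equation}\label{eq:hard}
\dot x=Ax+\mu x^3,\qquad\dot y=y-q(w(x)).
\end{equation}
This system has pattern $(G,\emptyset)$. Let $\phi_t$ be the flow of its first equation, and let $0\le\mu\le1/24$. The cube $Q:=[-2,2]^U$ is positively invariant under $\phi_t$. On $Q$ the Jacobian has nonnegative off-diagonal entries and row sums at most $-1/2$, so the variational equation contracts at rate $1/2$. By variation of constants, the derivatives of $\phi_t$ up to order three are bounded on $Q$, uniformly in $t\ge0$ and $\mu$. Therefore
\[
h(x):=\int_0^Te^{-t}q(w(\phi_t(x)))\,dt
\]
is of class $C^3$ on $Q$. Here $T=1$ for the ROA, and $T=\infty$ for the other two sets.

The Hessian of $h$ at $\one$ is linear in $q$ and, by dominated convergence, continuous in $\mu$. For $\mu=0$, Lemma~\ref{lem:program} provides finitely many polynomials whose Hessians form a basis of the symmetric matrices. They still form a basis for small $\mu>0$. We fix such a $\mu$ and choose $q$ with
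\begin{equation}\label{eq:taylor}
h(\one+\xi)=h(\one)+\nabla h(\one)\cdot\xi-\Lambda(\xi)+O(\|\xi\|^3).
\end{equation}
Let $X=[-B,B]^U\times[-B',B']$, where $B\ge2$, $\mu B^2>\|A\|$, and $B'$ exceeds the maximum of $|q\circ w|$ on $[-B,B]^U$.

\emph{Step 2: The three sets.} We claim that in each case $S$ satisfies
\begin{equation}\label{eq:graph}
\max\{y:(x,y)\in S\}=h(x)\qquad\text{for all }x\in Q .
\end{equation}
For the solution of~\eqref{eq:hard} starting at $(x,y)$ we have
\[
y(t)=e^t\Big(y-\int_0^te^{-t'}q(w(\phi_{t'}(x)))\,dt'\Big).
\]
If $y=h(x)$, then $|y(t)|\le B'$ for $0\le t<T$. For $T=\infty$, every other value of $y$ gives an unbounded solution. This proves~\eqref{eq:graph} for the MPI set. For the ROA we take the target $X\cap\{y\le0\}$ and use $y(1)=e\,(y-h(x))$.

For the GA we reverse time in~\eqref{eq:hard}, which preserves the pattern. By the choice of $B$ and $B'$, the reversed vector field points into $X$ on the whole boundary. Its GA thus consists of the points whose backward solution stays in $X$. This is the MPI set of~\eqref{eq:hard}.

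\emph{Step 3: The objectives.} Write $\xi=x-\one$. There is a constant $C$ such that
\begin{equation}\label{eq:F}
F(x,y):=h(\one)+\nabla h(\one)\cdot\xi-y+C\sum_{v\in U}|\xi_v|^3\ \ge\ \Lambda(\xi)\quad\text{on }S .
\end{equation}
For $x\in Q$ this follows from~\eqref{eq:taylor} and~\eqref{eq:graph}. For $x\notin Q$ it follows from $\|\xi\|\ge1$ and the boundedness of $S$. Note that $F$ is a sum of univariate functions. Put $\sigma:=N^{-13}$ and
\[
J_z(x,y):=\sigma^{-2}F(x,y)+\Psi_z(\xi/\sigma).
\]
The univariate summands of $J_z$ have Lipschitz constants $O(N^{26})$ on $X$. Hence $N^{-27}J_z\in\mathcal J$ for large $N$. By~\eqref{eq:F} and Lemma~\ref{lem:gadget},
\[
J_z\ge\Lambda(\xi/\sigma)+\Psi_z(\xi/\sigma)\ge1\quad\text{on }S.
\]
Let $p_s:=(x,h(x))\in S$ with $x=\one+\sigma b(s)$, where $b(s)$ is padded with zeros. Since $\Lambda(b(s))=0$ and $\|b(s)\|\le N^4$, equation~\eqref{eq:taylor} gives $\sigma^{-2}F(p_s)=O(\sigma N^{12})=o(1)$. Thus $J_z(p_s)=\viol(z_s)+o(1)$.

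Proposition~\ref{prop:criterion} applies with $\kappa=27$ and yields every exponent below $c_0(\omega-1)/81$.
\end{proof}

\section{Systems with control}

We now allow any set $V_c$, including the empty one, and objectives that involve all states. Let $X_0$ be a compact box and $T>0$. We assume that the solutions of~\eqref{eq:system} starting in $X_0$ exist on $[0,T]$ and are uniformly bounded. In the \emph{optimal control problem}, $\Omega$ is the set of pairs of an initial state in $X_0$ and an input. The family $\mathcal J$ consists of the costs
\begin{equation}\label{eq:ocp}
\sum_{v\in V}\int_0^Tg_v(t,x_v(t),u_v(t))\,dt,\qquad\text{each $g_v$ is $1$-Lipschitz}.
\end{equation}
A relaxation of this problem is an approximation of the single-node marginals of the occupation measures used in~\cite{LHPT}.

\begin{theorem}\label{thm:control}
Let $(G,V_c)$ be any pattern and $\tau=\tau(\Gamma(G,V_c))$.
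\begin{enumerate}
\item For every polynomial system with this pattern, and all $X_0$ and $T$ as above, the optimal control problem has $\size(\varepsilon)=O(\varepsilon^{-6\tau})$. This size is achieved by an LP.
\item If $\tau\ge3$, there is a polynomial control-affine system with this pattern such that, for $X_0=[-2,2]^n$ and $T=1$,
\[
\size(\varepsilon)\ge\varepsilon^{-\tau/120}\quad\text{for all sufficiently small }\varepsilon .
\]
\end{enumerate}
\end{theorem}

\subsection{The upper bound}

Different clusters interact only through their initial states. We therefore combine the junction tree LP~\cite{BM} for the initial state with a Markov chain approximation~\cite{KD} in each cluster.

\begin{proof}[Proof of Theorem~\ref{thm:control}, statement 1]
Assign each summand of~\eqref{eq:ocp} to one cluster containing its node. Let $g_K$ be the running cost assigned to the cluster $K$, and let $f_K$ be the vector field of this subsystem. Divide $[0,T]$ into steps of length $\Delta$. Take a product grid of mesh $O(\Delta^2)$ on a box containing all solutions, such that the corners of $X_0$ are grid points. Take a grid of mesh $O(\Delta)$ for the inputs. Fix a tree decomposition of the cluster graph with bags of size at most $\tau$.

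The LP has two groups of variables. First, each bag carries a probability vector on the grid points of the corresponding projection of $X_0$. Adjacent bags have equal marginals on their intersection. Second, there is a mass $\nu_K(j,a,a',u)\ge0$ for each cluster $K$, time step $j$, grid points $a,a'\in\R^K$ and grid input $u$ of $K$. The mass leaving $a$ in step $j$ equals the mass arriving at $a$ in step $j-1$. In the first step it equals the marginal on $K$ of a bag containing $K$. For all $K,j,a,a'$ we require
\begin{equation}\label{eq:euler}
\Big\|\sum_u\nu_K(j,a,a',u)\big(a'-a-\Delta f_K(a,u)\big)\Big\|\le C\Delta^2\sum_u\nu_K(j,a,a',u).
\end{equation}
The objective is $\Delta\sum\nu_K(j,a,a',u)\,g_K(j\Delta,a,u)$. There are $O(\Delta^{-1-5\tau})$ variables and inequalities.

Given a solution of~\eqref{eq:system}, round its states at the times $j\Delta$. Split the unit mass of each step according to the time that the rounded input spends at each value. For $C$ large enough, this is a feasible point whose objective is within $O(\Delta)$ of the true cost.

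Conversely, take a feasible point. The bag distributions are marginals of one distribution on the grid points of $X_0$, because they are consistent along a tree. Draw an initial state from it. In each cluster, draw a path of grid points from the Markov chain defined by $\nu_K$. During a transition from $a$ to $a'$ in step $j$, apply each grid input $u$ for a time proportional to $\nu_K(j,a,a',u)$. Each controlled node belongs to exactly one cluster, so this defines an input for the whole system. By~\eqref{eq:euler} and the discrete Gronwall inequality, the true solution of each subsystem $K$ stays within $O(\Delta)$ of its grid path. The expected true cost is therefore within $O(\Delta)$ of the LP objective. Choosing $\Delta$ as a small multiple of $\varepsilon$ concludes the proof.
\end{proof}

\subsection{The lower bound}

Each node will store one entry of a selection in its initial state. An observer compares two entries in its past by means of Lemma~\ref{lem:program}. To compare entries from different pasts, the inputs write a copy of one entry into the controlled nodes, and the observers along a chain of linked pasts check the copies. The copies occupy lower digits, and the cost keeps the inputs too small to alter the stored entries.

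\begin{proof}[Proof of Theorem~\ref{thm:control}, statement 2]
The components of the cluster graph are the weak components of $G$, and $\tau$ is attained on one of them. We may thus assume that $G$ is weakly connected. We apply Section~\ref{sec:criterion} to $\Gamma=\Gamma(G,V_c)$, so that $W=V$. With $U_c:=V_c\cap U$, the system is
\begin{equation}\label{eq:hardcontrol}
\dot x=Ax+\sum_{v\in U_c}u_v\mathbf e_v,\qquad\dot y_r=q_r(w_r(x)),\quad r\in L .
\end{equation}
Its solutions starting in $X_0$ are uniformly bounded on $[0,1]$. Put
\[
y_r^*(t):=\int_0^tq_r(w_r^*(t'))\,dt',\qquad\xi(t):=e^{-At}x(t)-\one .
\]
Then $x-x^*=e^{At}\xi$ and $\dot\xi=\sum_{v\in U_c}u_ve^{-At}\mathbf e_v$.

\emph{Step 1: Contents and tests.} A \emph{content} of a node $v$ is a pair $(s_v,\gamma_v)$ with $s_v\in[N]$ and $\gamma_v\in\{0,\ldots,N\}$, where $\gamma_v=0$ unless $v\in U_c$. Using~\eqref{eq:code}, we represent it by the integer
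\[
m_v:=N^6a(v,s_v)+a(v,\gamma_v)\quad(v\in U),\qquad m_r:=N^{11}s_r\quad(r\in L).
\]
A \emph{test} consists of an observer $r$, a set $I$ with $r\in I\subset\Past(r)$ and $|I|\le3$, and a condition on the contents of the nodes in $I$. For large $N$, the sum $\sum_{v\in I}m_v$ determines these contents. We associate to the test the set $Z$ of the sums for which its condition holds. In particular, any condition on two nodes in a common maximal past can be expressed by a test.

There is one \emph{phase} for each edge $e=\{v,v'\}$ of $\Gamma$, whose endpoints we order arbitrarily. Every phase includes the tests with $I=\{r\}$ and $I=\{r,i\}$, for all $r\in L$ and $i\in U_r$, in which all contents are allowed.

If $v$ and $v'$ lie in a common maximal past, we add one test. Its condition is that $z(v,s_v)$ and $z(v',s_{v'})$ agree on $e$. Otherwise, the definition of a cluster gives controlled nodes $c_1,\ldots,c_l$ such that consecutive members of $v,c_1,\ldots,c_l,v'$ lie in a common maximal past. Each $c_i$ can be taken in two different maximal pasts, and hence lies in $U_c$. We add tests for the conditions
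\[
\gamma_{c_1}=s_v,\qquad\gamma_{c_{i+1}}=\gamma_{c_i}\quad(1\le i<l),
\]
and a final test. Its condition is that $\gamma_{c_l}\ne0$ and that $z(v,\gamma_{c_l})$ and $z(v',s_{v'})$ agree on $e$.

In both cases, contents that pass all tests of the phase select labels that agree on $e$.

\emph{Step 2: The vector field.} Place the phases in disjoint subintervals of $(0,1)$. By analyticity, the span of the vectors $e^{-At}\mathbf e_v$, with $t$ in any open interval, contains $\mathbf e_v$. We can therefore start each phase with finitely many \emph{pulse times} $t$ such that, for every $v\in U_c$, the corresponding vectors $e^{-At}\mathbf e_v$ have $\mathbf e_v$ in their span.

After these, each test of the phase gets three consecutive times of its own. The middle one is its \emph{reading time}. All chosen times together partition $[0,1]$. For a test $(r,I)$ put $\lambda:=\sum_{v\in I\setminus\{r\}}\mathbf e_v$. We prescribe the gain $\lambda$ for $r$ on the interval before the reading time, and the gain $-\lambda$ on the interval after it. All remaining gains are zero. Lemma~\ref{lem:program} provides the polynomials $q_r$. Neither the times nor the $q_r$ depend on $N$ or $z$.

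\emph{Step 3: The costs.} Put
\[
\sigma:=N^{-21},\qquad\delta:=\sigma N^5,\qquad\eta:=2\sigma N^{10}.
\]
Let $\chi(t)\in[0,1]$ be $\delta^{-1}$-Lipschitz, zero within distance $\delta$ of the pulse times, and one at distance at least $2\delta$ from them. Define $J_z:=J^{(1)}+J^{(2)}+J^{(3)}_z$ by
\begin{align*}
J^{(1)}&:=\frac N\sigma\sum_{v\in U_c}\int_0^1\chi(t)\,|u_v(t)|\,dt,\\
J^{(2)}&:=\frac1\sigma\sum_{v\in U}\int_0^1\big(|x_v(t)-x_v^*(t)|-\eta\big)_+\,dt,\\
J^{(3)}_z&:=\sum_{\text{tests}}\frac1\delta\int_0^1\Big(1-\frac{|t-\bar t|}{\delta}\Big)_+\psi_Z\Big(\frac{y_r(t)-y_r^*(t)}{\sigma}\Big)\,dt,
\end{align*}
where $r$, $Z$ and the reading time $\bar t$ are those of the test. All terms are nonnegative. Each integrand involves a single node and has Lipschitz constant $O(N/(\sigma\delta))=O(N^{38})$. Thus $N^{-39}J_z\in\mathcal J$ for large $N$.

\emph{Step 4: What the observers read.} Consider any solution with $J^{(1)}+J^{(2)}\le1$. The bound on $J^{(1)}$ shows that the variation of $\xi$ is $O(\sigma/N)$ outside the $2\delta$-neighbourhoods of the pulse times. Since $|u_v|\le1$, its total variation is $O(\delta)$. The bound on $J^{(2)}$ gives a time with $\|x-x^*\|\le\eta+\sigma$. Hence $\|\xi(t)\|=O(\eta)$ for all $t$.

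For the phase $e$, let $b^e_v$ be the value of $\xi_v/\sigma$ at its first reading time if $v\in U$. Let $b_r^e:=y_r(0)/\sigma$ for $r\in L$. For $v\in U$ and any two phases $e,e'$ we obtain
\begin{equation}\label{eq:bounds}
b_v^e=O(N^{10}),\qquad b_v^e-b_v^{e'}=O(N^5).
\end{equation}
Taylor expansion of $q_r$ gives
\[
y_r(t)-y_r^*(t)=y_r(0)+\int_0^tq_r'(w_r^*(t'))\,\zeta_r(t')\cdot\xi(t')\,dt'+O(\eta^2).
\]
On each interval of the partition, replace $\xi$ by its value at the midpoint. This changes the integral by $O(\sigma/N+\delta\eta)$. Intervals with gain zero then contribute nothing. The two intervals of a completed test cancel up to $O(\sigma/N)$, because no pulse lies between them. Moving $t$ by at most $\delta$ changes the integral by $O(\delta\eta)$. Both $\eta^2$ and $\delta\eta$ are $O(\sigma/N)$. For a test $(r,I)$ of the phase $e$ it follows that
\[
\frac{y_r(t)-y_r^*(t)}{\sigma}=\sum_{v\in I}b_v^e+O(1/N)\qquad\text{for }|t-\bar t|\le\delta .
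\]
Consequently,
\begin{equation}\label{eq:read}
J_z^{(3)}=\sum_e\ \sum_{\text{tests of }e}\psi_Z\Big(\sum_{v\in I}b_v^e\Big)+o(1).
\end{equation}

\emph{Step 5: Every solution has cost at least $1-o(1)$.} We may assume $J^{(1)}+J^{(2)}\le1$. It suffices to show that some term in~\eqref{eq:read} equals one. Suppose that all terms are smaller, and fix a phase $e$.

The test $\{r\}$ gives a content of $r$ with $|b_r^e-m_r|<1/10$. The test $\{r,v\}$ gives contents with $|b_r^e+b_v^e-m_r'-m_v|<1/10$. Here $b_v^e$ and $m_v$ are $O(N^{10})$, whereas $m_r-m_r'$ is a multiple of $N^{11}$. Hence $m_r'=m_r$ and $|b_v^e-m_v|<1/5$. In this way every node receives a content, represented by the integer nearest to $b_v^e$.

For any test of the phase, $\sum_Ib_v^e$ is within $1/2$ of $\sum_Im_v$ and within $1/10$ of $Z$. Thus $\sum_Im_v\in Z$, and the contents pass all tests of the phase. By~\eqref{eq:bounds}, the integers $m_v$ from two phases differ by $o(N^6)$. Therefore $s_v$ does not depend on the phase. Step~1 now gives $\viol(z_s)=0$, which contradicts~\eqref{eq:parity}.

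\emph{Step 6: The points $p_s$.} Given a selection $s$, start at $\xi_v(0)=\sigma N^6a(v,s_v)$ and $y_r(0)=\sigma N^{11}s_r$. For large $N$ this initial state lies in $X_0$. In the phase $e=\{v,v'\}$ we want every node $c\in U_c$ to have the content $(s_c,s_v)$.

For this we must add to $\xi$ a combination of the vectors $\mathbf e_c$ with coefficients $O(\sigma N^4)$. By Step~2, this combination equals $\sum_{c,t}\beta_{c,t}e^{-At}\mathbf e_c$, where $t$ runs over the pulse times of the phase and $\beta_{c,t}=O(\sigma N^4)$. Apply $u_c=\beta_{c,t}/\delta=O(1/N)$ on $[t,t+\delta]$, and zero input at all other times. The increment of $\xi$ is the desired one up to an error $O(\delta\sigma N^4)=o(\sigma)$. This defines $p_s\in\Omega$, independently of $z$.

Along this solution $\|x-x^*\|\le\|\xi\|\le\eta$, so $J^{(1)}=J^{(2)}=0$. Moreover $b_v^e=m_v+o(1)$ for the intended contents. These contents pass all tests except possibly the last one of each phase, which fails exactly when the labels $z_s$ disagree on $e$. By~\eqref{eq:read}, $J_z(p_s)=\viol(z_s)+o(1)$.

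Proposition~\ref{prop:criterion} applies with $\kappa=39$, and $\tau/120<\tau/117$.
\end{proof}

\begin{corollary}
Let $\mathcal P$ be a class of patterns. There is one exponent $d$ such that $\size(\varepsilon)=O(\varepsilon^{-d})$ for every polynomial optimal control problem with pattern in $\mathcal P$ if and only if $\tau$ is bounded on $\mathcal P$.
\end{corollary}

\begin{proof}
The two implications are the two statements of Theorem~\ref{thm:control}.
\end{proof}

\section{Examples}

\subsection{Paths and cycles}

Suppose that some node can be reached from all others, as in a directed path, a cycle, or a tree directed towards its root. Then $\omega=\tau=n$. For large $n$ both theorems give the exponent $\Theta(n)$, as for the complete graph. In the sense of Definition~\ref{def:relax}, the treatment of paths and cycles as fully connected systems in~\cite{SK} thus loses at most a constant factor in the worst-case exponent.

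\subsection{Tree structure}

Consider a tree directed away from its root, without inputs. The maximal pasts, listed in depth-first order, are the bags of a tree decomposition. Hence $\tau=\omega$, and the exponent in Theorem~\ref{thm:control} is $O(\omega)$ however many branches there are. This remains true after adding inputs that each belong to only one maximal past.

In general $\tau$ can be much larger than $\omega$, even without inputs. Take a source node for each vertex of a $k\times k$ grid, and for each grid edge a node driven by its two endpoints. Then $\omega=3$ and $\tau\ge k$.

\subsection{Cherry structure}

A cherry has one root driving $n-1$ leaves, so that $\omega=2$. A single input at the root links all pasts and raises $\tau$ from $2$ to $n$. This jump is also visible in the controlled ROA, that is, the set of states that some input steers to the target at time $T$ without leaving $X$.

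\begin{proposition}
There is an absolute constant $c>0$ such that, for all large $n$, some polynomial cherry with $n$ states and one input at the root has a controlled ROA $S$ for which the problem $(S,V)$ satisfies $\size(\varepsilon)\ge\varepsilon^{-cn}$ for all sufficiently small $\varepsilon$.
\end{proposition}

\begin{proof}
Take $\Gamma$ from~\eqref{eq:expander} with $m=n-1$ and $W=\{1,\ldots,|W|\}$. Consider
\[
\dot x_0=u,\qquad\dot y_v=x_0^v\quad(v\in W),\qquad\dot y_e=x_0^v+x_0^w\quad(e=\{v,w\}\in E),
\]
and let any remaining leaves be constant. Take $X=[-1,1]\times[-2,2]^{n-1}$, $T=1$ and the target $X\cap\{y=0\}$. The set $S$ consists of the points $(x_0(0),-\int_0^1\dot y\,dt)$, where $x_0(\cdot)$ is $1$-Lipschitz with values in $[-1,1]$. In particular, $y_e=y_v+y_w$ on $S$.

The map $x_0(\cdot)\mapsto(\int_0^1x_0^v\,dt)_{v\in W}$ has a surjective derivative at $x_0(t)=t/2$, already along polynomial perturbations of degree less than $|W|$. Hence the projection of $S$ to $\R^W$ has an interior point. Let $y^*$ be the leaf coordinates of a point of $S$ above it. Put $J_z:=\Psi_z(N^5(y-y^*))$, and choose $p_s\in S$ with $y=y^*+N^{-5}b(s)$. Since $\Lambda(y-y^*)=0$ on $S$, Lemma~\ref{lem:gadget} gives~\eqref{eq:criterion}. Proposition~\ref{prop:criterion} applies with $\kappa=6$.
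\end{proof}

\section{Conclusion}

We have identified the graph parameters that govern the worst-case size of objective-independent semidefinite relaxations for sparse polynomial systems. For extreme values within one past over the ROA, MPI set and GA, the parameter is the subsystem dimension $\omega$ of~\cite{SK}. For finite-horizon optimal control it is the treewidth of the cluster graph. The treewidth of the sparsity graph itself bounds neither of them.

The constants in the exponents have not been optimized, and their exact values remain open. The degrees of the hard vector fields grow with the graph, and it would be interesting to know whether quadratic systems suffice. Our lower bounds do not cover programs tailored to one objective, the approximation of a set in volume, or the regime of fixed accuracy and growing dimension. They also leave room for reductions under additional assumptions on the dynamics, such as symmetry or monotonicity.

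\appendix
\section{Appendix: Proof of Proposition~\ref{prop:criterion}}

Write $\tau=\tau(\Gamma)$, $m=|W|$ and $t=\lceil\tau/3\rceil-1$, so that $3t<\tau\le3(t+1)$. The labels of a vertex form an affine space over $\mathbb F_2$, which we identify with a vector space. The characters of a product of such spaces are $\pm1$-valued and form an orthonormal basis. The \emph{support} of a character is the set of factors on which it depends. A function has \emph{degree} at most $t$ if it is a linear combination of characters whose supports have at most $t$ elements.

The first lemma is the construction of Grigoriev and Schoenebeck~\cite{Grigoriev,Schoenebeck}, with expansion replaced by treewidth as in~\cite{ABD}.

\begin{lemma}\label{lem:pseudo}
There is a real function $D$ on the labelings of $\Gamma$ such that $\E D=1$, $\E[D\,\viol]=0$, and $\E[Dp^2]\ge0$ for all $p$ of degree at most $t$.
\end{lemma}

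\begin{proof}
By the theorem of Seymour and Thomas~\cite{ST}, a graph of treewidth $\tau-1$ has a haven of order $\tau$. This assigns to each $I\subset W$ with $|I|<\tau$ a component $H(I)$ of $\Gamma-I$, such that $H(I')\subset H(I)$ whenever $I\subset I'$.

Given $I$, pick $v\in H(I)$. Choose $y\in\mathbb F_2^E$ uniformly among the vectors that have the required parity at every vertex other than $v$. Such vectors exist because $\Gamma$ is connected, and they all have the wrong parity at $v$. The vector $y$ induces labels on $I$, whose distribution we call $\mu_I$. Flipping $y$ along a path in $H(I)$ moves the wrong parity and changes no edge incident with $I$. Hence $\mu_I$ does not depend on $v$. Choosing $v\in H(I')$ shows that $\mu_I$ is a marginal of $\mu_{I'}$ for $I\subset I'$.

Let $D:=\sum_\chi(\E_{\mu_{\operatorname{supp}\chi}}\chi)\,\chi$, where the sum runs over the characters with support of size less than $\tau$. Then $\E[Dp]=\E_{\mu_I}p$ whenever $p$ depends only on $I$ and $|I|<\tau$. Since $\tau\ge3$, this gives the first two claims.

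Consider the matrix $(\E[D\chi\chi'])$ indexed by the characters of degree at most $t$. Each $\mu_I$ is uniform on an affine space. Hence an entry is $\pm1$ if $\chi=\pm\chi'$ almost surely under $\mu_I$, where $I$ contains both supports, and it is zero otherwise. Any three supports lie in a common $I$ with $|I|<\tau$. Thus having a nonzero entry is an equivalence relation, and the signs are multiplicative. The matrix is therefore block diagonal with positive semidefinite blocks of rank one.
\end{proof}

Put $K:=\max|D|\ge1$ and $\theta:=1/(4K)$. The next lemma is a version of~\cite[Theorem~1.8]{LRS} for non-Boolean labels and perturbed entries. We follow the strategy of that paper: rescaling (compare~\cite{BDP}), passing to a low-degree square, and a random restriction.

\begin{lemma}\label{lem:lift}
Let $P_s$ and $Q_z$ be positive semidefinite $k\times k$ matrices with
\[
\big|\Tr(P_sQ_z)-\viol(z_s)+\tfrac12\big|\le\theta
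\]
for all selections $s$ and tables $z$. Then $k\ge c\,(N/\log N)^{t+1}$ for large $N$, where $c>0$ depends only on $\Gamma$.
\end{lemma}

\begin{proof}
\emph{Rescaling.} We restrict to the span of the ranges of the $P_s$. Let $\bar P$ maximize the determinant over their convex hull. It is positive definite, and first-order optimality gives $\Tr(\bar P^{-1}P_s)\le k$. With $B:=\bar P+\E_sP_s$, replace $P_s$ by $B^{-1/2}P_sB^{-1/2}$ and $Q_z$ by $B^{1/2}Q_zB^{1/2}$. This preserves the traces $\Tr(P_sQ_z)$, which are at most $|E|$. We obtain
\begin{equation}\label{eq:scaling}
\E_sP_s\preceq\mathrm{Id},\qquad\Tr P_s\le k,\qquad\Tr Q_z\le2|E| .
\end{equation}

\emph{A low-degree square.} Let $\Phi(z):=K^{-1}\E_s[D(z_s)P_s]$. Its eigenvalues lie in $[-1,1]$. For fixed $s$ the labeling $z_s$ is uniform, so Lemma~\ref{lem:pseudo} gives
\[
\E_z\Tr(\Phi(z)Q_z)\le K^{-1}\big(-\tfrac12+K\theta\big)=-\frac1{4K}.
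\]
Put $\beta:=1/(32K|E|)$. By~\eqref{eq:scaling}, the negative part of the smallest eigenvalue of $\Phi$ has expectation at least $4\beta$. With probability at least $2\beta$, this eigenvalue is therefore at most $-2\beta$.

Define $R:=(\mathrm{Id}-\Phi)^d$ and $\rho:=\E_z\Tr R^2$. Then $\rho\ge2\beta(1+2\beta)^{2d}$. The eigenvalues of $\Phi$ above $-\beta$ contribute at most $k(1+\beta)^{2d}$ to $\rho$. We choose $d=O(\log2k)$ so that this is at most $\beta\rho/4$. It follows that
\begin{equation}\label{eq:negative}
\E_z\Tr(\Phi R^2)\le-\beta(1-\beta/4)\rho+\beta\rho/4\le-\beta\rho/2 .
\end{equation}

\emph{Random restriction.} As a function of the $mN$ entries of the table, $\Phi$ has degree at most $m$. Thus $R=\sum_\chi\widehat R(\chi)\chi$ has degree at most $md$, and $\sum_\chi\|\widehat R(\chi)\|_F^2=\rho$. For fixed $s$ write $R=R_s'+R_s''$. Here $R_s''$ collects the characters whose support contains more than $t$ of the selected entries $(v,s_v)$. For random $s$, a given character of degree at most $md$ is collected with probability at most
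\[
p:=2^m(md/N)^{t+1}.
\]
Orthogonality and~\eqref{eq:scaling} give
\[
\E_{s,z}\|P_s^{1/2}R_s'\|_F^2\le\E_{s,z}\Tr(P_sR^2)\le\rho,\qquad
\E_{s,z}\|P_s^{1/2}R_s''\|_F^2\le kp\rho .
\]
Once the unselected entries of $z$ are fixed, $P_s^{1/2}R_s'$ has degree at most $t$ in $z_s$. By Lemma~\ref{lem:pseudo}, $\E_z[D(z_s)\|P_s^{1/2}R_s'\|_F^2]\ge0$. Expanding the square and using the Cauchy--Schwarz inequality, we get
\[
\E_z\Tr(\Phi R^2)=K^{-1}\E_{s,z}\big[D(z_s)\|P_s^{1/2}R\|_F^2\big]\ge-\big(2\sqrt{kp}+kp\big)\rho .
\]
Together with~\eqref{eq:negative}, this bounds $kp$ below by a positive constant. Hence $k(\log2k)^{t+1}\ge c'N^{t+1}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Consider an $\varepsilon$-relaxation of size $k$, and let $N$ be the largest integer with $\varepsilon N^\kappa\le\theta/2$. Let $\ell_z$ be the affine function belonging to $N^{-\kappa}J_z$, and put $\tilde\ell_z:=N^\kappa\ell_z-1/2$. For small $\varepsilon$, condition~\eqref{eq:criterion} shows that $\tilde\ell_z\ge0$ on $\mathcal S$, and that $\tilde\ell_z(Y_{p_s})$ is within $\theta$ of $\viol(z_s)-1/2$.

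After restricting to the range of an element of $\mathcal S$ of maximal rank, we may assume that $\mathcal S$ contains a positive definite matrix. Strong duality then gives $B_z\succeq0$ and $\beta_z\ge0$ with $\tilde\ell_z(Y)=\Tr(B_zY)+\beta_z$ on $\mathcal S$. Lemma~\ref{lem:lift}, applied to $P_s=\mathrm{diag}(Y_{p_s},1)$ and $Q_z=\mathrm{diag}(B_z,\beta_z)$, bounds $k+1$ below by a constant multiple of $(N/\log N)^{\tau/3}$. Since $N$ is of order $\varepsilon^{-1/\kappa}$, the statement follows.
\end{proof}

\end{document}
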